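# Finite Length of Hessian-Damped Dynamics for Saddle Point Problems and Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-driven damping is added to inertial dynamics to control oscillations, yet the known estimates for saddle point problems allow a trajectory to travel an infinite distance. We prove that, in finite dimension, suitably damped trajectories have finite length for every locally Lipschitz monotone operator with a zero. The length is at most a constant times the size of the initial data, and the constant does not depend on the operator. No potential, error bound or Łojasiewicz inequality is needed. We determine the exact range of the Hessian damping parameter, and of the Tikhonov exponent, for which this holds. We also prove the bound for the extrapolated primal-dual system of Zhang and Zhang, uniformly in the coupling matrix, and for an explicit splitting algorithm for monotone inclusions. In particular, a fast Krasnosel'skiĭ–Mann iteration has summable residuals for every nonexpansive map of $\mathbb R^N$ with a fixed point. The proximal point algorithm lacks this property already in the plane.

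## 1 Introduction

### 1.1 Problem Statement

A trajectory may converge while it winds or zigzags without end. Its length measures how much of this motion takes place. A bound on the length controls the total variation of every Lipschitz quantity along the trajectory, and hence the number of its swings of any given amplitude.

For a convex function on $\mathbb R^N$ with a minimizer, the steepest descent flow
$$\dot x(t)+\nabla f(x(t))=0 \tag{SD}$$
has length at most $C_N\operatorname{dist}(x(0),\operatorname{argmin}f)$. This theorem goes back to Manselli and Pucci [15]. It was extended to self-contracted curves [10], to relaxations of them [11], and to gradient and proximal sequences [3]. Its application to these methods rests on the nested convex sublevel sets of $f$. Inertia can destroy the property: Ryu [16] found a convex function for which
$$\ddot x(t)+\frac3t\dot x(t)+\nabla f(x(t))=0 \tag{AVD}$$
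has a trajectory of infinite length. The usual remedy for inertial oscillations is the Hessian-driven damping term $\frac{d}{dt}\nabla f(x(t))$, introduced in [1] and combined with vanishing viscosity in [2].

For a convex-concave function $\mathcal L(x,y)$, the gradient is replaced by the monotone operator $A=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$. There are no sublevel sets to descend through, and the flow $\dot z+A(z)=0$ can be periodic. Boţ, Csetnek and Nguyen [6] applied Hessian-driven damping to such operators through the system
$$\ddot z(t)+\frac\alpha t\dot z(t)+\frac{d}{dt}A(z(t))+\frac{\alpha}{2t}A(z(t))=0. \tag{F-OGDA}$$
For $\alpha>2$ they obtained convergence, with velocity and residual $o(1/t)$. Related algorithms appear in [7, 8], and regularized variants in [5, 9, 14].

For the bilinear problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \mathcal L(x,y)=f(x)+\langle Kx,y\rangle-g(y), \tag{1}$$
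put $z=(x,y)$, $F(z)=f(x)+g(y)$ and $Sz=(K^*y,-Kx)$, so that $A=\nabla F+S$. Accelerated systems for (1) extrapolate in the coupling term [12, 13, 17]. Zhang and Zhang [18] added Tikhonov regularization and applied Hessian-driven damping to the whole extrapolated gradient. With the power coefficients of [18, Section 3.3, Case 1], their system is
$$\begin{cases}\ddot z(t)+\dfrac\alpha t\dot z(t)+t^\beta G(t)+\gamma t^{\beta+1}\dot G(t)=0,\\[2mm] G(t)=A(z(t))+\epsilon(t)z(t)+\theta tS\dot z(t),\end{cases}\qquad t\ge t_0>0. \tag{2}$$
For $\theta=0$, it makes sense for any monotone $A$ and contains (F-OGDA). We work under the following assumption.

**(H₀)** The operator $A:\mathbb R^N\to\mathbb R^N$ is monotone and locally Lipschitz, and $\Omega=A^{-1}(0)\neq\emptyset$. We have $\alpha>1$, $\beta>-2$ and $\gamma,\theta\ge0$. The function $\epsilon\ge0$ is $C^1$ and nonincreasing. If $\theta>0$, then $A=\nabla F+S$ with $F$ convex and $S^*=-S$.

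Under conditions on the parameters, [18] proves the gap rate $O(t^{-\beta-2})$ and the estimates
$$\int_{t_0}^\infty t\|\dot z\|^2dt<\infty,\qquad \int_{t_0}^\infty t^{2\beta+3}\|G\|^2dt<\infty. \tag{3}$$
Estimates of this kind are interpreted there as suppression of oscillations. However, they only bound the length up to time $t$ by $o(\sqrt{\log t})$. The planar curve $(1,\sin\log t)/(1+\log t)$ converges, has speed $o(1/t)$, satisfies the first estimate in (3), and is infinitely long.

This leaves the question of whether Hessian-driven damping actually makes the total motion finite. To our knowledge, no such result has been published for general monotone operators, or for general problems (1).

### 1.2 Main Contributions

Let $\Lambda=t_0^{\beta+2}\epsilon(t_0)+\int_{t_0}^\infty t^{\beta+1}\epsilon(t)\,dt$.

(i) **Monotone operators (Theorem 3.1).** If $\theta=0$, $\Lambda<\infty$ and
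$$\frac1{\alpha-1}<\gamma<\frac1{\beta+2}, \tag{4}$$
then $\int_{t_0}^\infty(\|\dot z\|+t^{\beta+1}\|A(z)\|)\,dt$ is at most a constant times the size of the initial data. The constant is independent of $A$. This is an analogue of the Manselli–Pucci theorem for operators without a potential.

(ii) **Extrapolated bilinear dynamics (Theorem 3.2).** The length bound holds for the system of [18], with a constant independent of $f$, $g$ and $K$.

(iii) **Sharpness (Theorem 4.1).** For $\theta=0$ and $\epsilon\equiv0$, condition (4) is necessary as soon as $N\ge2$. Under (4), the condition $\Lambda<\infty$ is necessary among power-law Tikhonov terms.

(iv) **An explicit algorithm (Theorem 5.1).** The fast reflected forward-backward method has finite length and summable residuals for every solvable inclusion $0\in B(z)+V(z)$, where $B$ is maximally monotone and $V$ is monotone and Lipschitz.

Our energy functions are variants of those in [6, 13, 18]. We center them at a *future point of the trajectory*, as one does to show that gradient curves are self-contracted. Such a point is not a solution, but monotonicity and the growth of the time scaling make the resulting error decay geometrically. The remaining errors are as large as the speed that we want to estimate. We absorb them by sampling the trajectory sparsely, at times when it moves slowly.

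### 1.3 Paper Organization

Section 2 reformulates (2) and proves a criterion for finite length. Section 3 verifies the criterion for $\theta=0$ and for $\theta>0$. Section 4 proves sharpness. Section 5 treats the algorithm and gives two examples. Section 6 concludes, and the appendix covers existence of trajectories.

## 2 Preliminaries

### 2.1 The System in Logarithmic Time

Let $\gamma>0$. Put $t=t_0e^s$, and let a prime denote $d/ds$. Define
$$a=\alpha-1,\quad p=\beta+2,\quad c=1/\gamma,\quad \kappa=c-p,$$
$$b=\gamma t^p,\quad u=bG,\quad v=z'+u,\quad \varphi=b\epsilon.$$
Then (2) becomes
$$v'=-az'-\kappa u,\qquad u=bA(z)+\varphi z+\theta bSz', \tag{5}$$
and (4) reads $p<c<a$. Moreover,
$$\int_0^\infty(\|z'\|+\|u\|)\,ds=\int_{t_0}^\infty\big(\|\dot z\|+\gamma t^{\beta+1}\|G\|\big)\,dt.$$

In Section 3, $C$ denotes positive constants that depend only on $N,\alpha,\beta,\gamma,\theta$ and an upper bound for $\Lambda$. Set $\chi=-b\epsilon'=p\varphi-\varphi'\ge0$. Since $\varphi(0)+\int_0^\infty\varphi=\gamma\Lambda$, integration gives
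$$\varphi'\le p\varphi,\qquad \sup\varphi+\int_0^\infty(\varphi+\chi)\,ds\le C. \tag{6}$$

For $z^*\in\Omega$, the size of the initial data is
$$R=\|z^*\|+\|z(t_0)\|+t_0\|\dot z(t_0)\|+t_0^{p}\big(\|A(z(t_0))\|+\|G(t_0)\|\big).$$
If $\epsilon\equiv0$, we may translate $z^*$ to the origin, which replaces the first two terms by $\|z(t_0)-z^*\|$.

### 2.2 A Criterion for Finite Length

The first lemma is a perturbed form of the Manselli–Pucci bound. After one coordinate is added, its proof is the argument for $\lambda$-curves in [11].

**Lemma 2.1.** *There is $L_N\ge1$, depending only on $N$, with the following property. If $Z_0,\dots,Z_m\in\mathbb R^N$ and $\eta_0\le\dots\le\eta_m$ satisfy*
$$\|Z_j-Z_k\|\le\|Z_i-Z_k\|+\eta_j-\eta_i\qquad(i<j\le k),$$
*then $\sum_{i<m}\|Z_{i+1}-Z_i\|\le L_N(\operatorname{diam}\{Z_i\}+\eta_m-\eta_0)$.*

*Proof.* Let $\lambda=1/(2N+4)$ and $P_i=(Z_i,\eta_i/\lambda)\in\mathbb R^{N+1}$. For $i<j\le k$,
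$$\|P_j-P_k\|\le\|P_i-P_k\|+\eta_j-\eta_i\le\|P_i-P_k\|+\lambda\|P_i-P_j\|.$$
Fix $i$ with $P_{i+1}\ne P_i$, and put $\xi_k=P_k-P_i$ for $k>i$. Squaring the last inequality gives $\langle\xi_j,\xi_k\rangle\ge-\lambda\|\xi_j\|\|\xi_k\|$. Taking $j=i+1$ and using the triangle inequality gives $\|\xi_k\|\ge\|\xi_{i+1}\|/3$.

Let $\nu$ be the point of least norm in the convex hull of the vectors $\xi_k/\|\xi_k\|$. By Carathéodory's theorem, $\nu$ is a convex combination of at most $N+2$ of them, so $\|\nu\|^2\ge\frac1{N+2}-\lambda=\lambda$. By minimality, $\langle\nu/\|\nu\|,\xi_k\rangle\ge\sqrt\lambda\|\xi_k\|$ for all $k>i$.

Fix a $(\sqrt\lambda/2)$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(1+4/\sqrt\lambda)^{N+1}$. Some $\zeta\in\mathcal N$ satisfies
$$\langle\zeta,P_k-P_i\rangle\ge\frac{\sqrt\lambda}6\|P_{i+1}-P_i\|\qquad\text{for all }k>i.$$
Each term of $\sum_{\zeta\in\mathcal N}\min_{k\ge i}\langle\zeta,P_k\rangle$ is nondecreasing in $i$. Thus the sum increases by at least $\frac{\sqrt\lambda}6\|P_{i+1}-P_i\|$ from $i$ to $i+1$. Its total increase is at most $|\mathcal N|\operatorname{diam}\{P_i\}$. We may therefore take $L_N=6|\mathcal N|\lambda^{-3/2}$. ∎

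The next proposition turns an $L^2$ bound into an $L^1$ bound. The constant $C_0$ in front of the errors need not be small.

**Proposition 2.1.** *Let $z:[0,\infty)\to\mathbb R^N$, let $w\ge0$ be measurable, and let $\omega$ be nondecreasing. Suppose that $\operatorname{diam}z([0,\infty))$, $\|w\|_{L^2}$ and $\omega(\infty)-\omega(0)$ are at most $R_0$. Suppose also that, for some $C_0\ge1$, $\rho>0$ and all $0\le r\le s\le\sigma$,*
$$\begin{aligned}\Big(\|z(s)-z(\sigma)\|^2+C_0^{-2}\int_r^sw^2\Big)^{1/2}\le{}&\|z(r)-z(\sigma)\|+\omega(s)-\omega(r)\\&+C_0\big(w(r)+w(s)+e^{-\rho(\sigma-s)}w(\sigma)\big).\end{aligned} \tag{7}$$
*Then $\int_0^\infty w\le C(N,C_0,\rho)\,R_0$.*

*Proof.* Let $T=\max\{1/\rho,(28C_0^2L_N)^2\}$. Choose $s_i\in[2iT,(2i+1)T]$ such that $w_i:=w(s_i)$ is at most the mean of $w$ on that interval. Then $T\le s_{i+1}-s_i\le3T$. Fix $m$ and put
$$Z_i=z(s_i),\qquad I=\int_0^{(2m+1)T}w<\infty,\qquad \Sigma=\sum_{i=0}^mw_i\le\frac IT.$$

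Let $\tilde w_j=\sum_{k=j}^m2^{j-k}w_k$, so that $\sum_j\tilde w_j\le2\Sigma$. Since $\rho T\ge1$, we have $e^{-\rho(s_k-s_j)}w_k\le\tilde w_j$ for $j\le k\le m$. By (7), Lemma 2.1 applies with
$$\eta_j=\omega(s_j)+C_0\sum_{l<j}(w_l+2\tilde w_{l+1}).$$
It gives
$$\sum_{i<m}\|Z_{i+1}-Z_i\|\le L_N(2R_0+5C_0\Sigma).$$

Now use (7) with $r=s_i$ and $s=\sigma=s_{i+1}$. By the Cauchy–Schwarz inequality,
$$\int_{s_i}^{s_{i+1}}w\le C_0\sqrt{3T}\,\big(\|Z_{i+1}-Z_i\|+\omega(s_{i+1})-\omega(s_i)+C_0(w_i+2w_{i+1})\big).$$
The two end intervals contribute at most $2\sqrt TR_0$ to $I$. Summing, we obtain
$$I\le2\sqrt TR_0+C_0L_N\sqrt{3T}\,(3R_0+8C_0\Sigma)\le8C_0L_N\sqrt T\,R_0+\frac{14C_0^2L_N}{\sqrt T}\,I.$$
The last coefficient is at most $1/2$. Hence $I\le16C_0L_N\sqrt T\,R_0$ for every $m$. ∎

**Proposition 2.2.** *Let $z$, $w\ge0$ and $\psi\ge0$ be continuous, and suppose that $\operatorname{diam}z([0,\infty))$, $\|w\|_{L^2}$ and $\|\psi\|_{L^1}$ are at most $R_0$. Fix $C_1,\rho>0$. For $0\le s\le\sigma$, write*
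$$D(s)=\|z(s)-z(\sigma)\|,\qquad h(s)=e^{-\rho(\sigma-s)}w(\sigma).$$
*Suppose that for each $\sigma$ there is an absolutely continuous $E\ge0$ on $[0,\sigma]$ with*
$$|E-D^2|\le C_1(w+h)(D+w+h), \tag{8}$$
$$E'+C_1^{-1}w^2\le(C_1h+\psi)\sqrt E\quad\text{a.e.} \tag{9}$$
*Then $\int_0^\infty w\le C(N,C_1,\rho)\,R_0$.*

*Proof.* If $D>w+h$, divide (8) by $\sqrt E+D$. Otherwise, (8) gives $E\le(1+2C_1)(w+h)^2$. In both cases,
$$|\sqrt E-D|\le(1+2C_1)(w+h). \tag{10}$$
For $\delta>0$, inequality (9) shows that the derivative of $(\delta+E(s)+C_1^{-1}\int_r^sw^2)^{1/2}$ is at most $C_1h+\psi$. Integrate over $[r,s]$ and let $\delta\to0$. Using (10), $h(r)\le h(s)$ and $\int_r^sh\le h(s)/\rho$, we obtain (7) with $\omega(s)=\int_0^s\psi$. ∎

## 3 Asymptotic Analysis

Throughout this section, (H₀) holds and $\Lambda<\infty$. Existence and uniqueness of trajectories are addressed in the appendix.

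### 3.1 Case $\theta=0$: General Monotone Operators

Assume (4). Choose $\lambda_1\in(1/a,1/c)$, and define $\lambda_2>0$ by
$$c\lambda_1+(a+\kappa)\lambda_2=1. \tag{11}$$
For an arbitrary $q\in\mathbb R^N$, consider the energy
$$H_q=\frac{\lambda_1}2\|z'\|^2+\frac{\lambda_2}2\|v\|^2+\langle z-q,v\rangle+\frac a2\|z-q\|^2.$$

**Lemma 3.1.** *For every $q$,*
$$H_q\ge C^{-1}\big(\|z-q\|^2+\|z'\|^2+\|u\|^2\big)+\langle u,z-q\rangle, \tag{12}$$
$$H_q'+C^{-1}\big(\|z'\|^2+\|u\|^2\big)\le-\kappa\langle u,z-q\rangle+\lambda_1\chi\|z\|\|z'\|\quad\text{a.e.} \tag{13}$$
*Moreover,*
$$\sup_s\big(\|z\|^2+\|v\|^2\big)+\int_0^\infty\big(\|z'\|^2+\|u\|^2\big)\,ds\le CR^2. \tag{14}$$

*Proof.* Since $a\lambda_1>1$, the form $\frac{\lambda_1}2\|z'\|^2+\langle z-q,z'\rangle+\frac a2\|z-q\|^2$ is positive definite. Together with $u=v-z'$, this proves (12).

By (5), $z''=-az'-cu-b(A(z))'-\varphi z'+\chi z$. Monotonicity gives $\langle(A(z))',z'\rangle\ge0$ a.e. Therefore
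$$\begin{aligned}\big(\tfrac12\|z'\|^2\big)'&\le-a\|z'\|^2-c\langle u,z'\rangle+\chi\|z\|\|z'\|,\\ \big(\tfrac12\|v\|^2\big)'&=-a\|z'\|^2-(a+\kappa)\langle u,z'\rangle-\kappa\|u\|^2,\\ \big(\langle z-q,v\rangle+\tfrac a2\|z-q\|^2\big)'&=\|z'\|^2+\langle u,z'\rangle-\kappa\langle u,z-q\rangle.\end{aligned}$$
Add these with weights $\lambda_1,\lambda_2,1$. The terms $\langle u,z'\rangle$ cancel by (11), and (13) follows from $a\lambda_1>1$ and $\kappa>0$.

For $q=z^*$, monotonicity gives $\langle u,z-z^*\rangle\ge-\varphi\|z^*\|\|z-z^*\|$. By (6) and (12), for a large constant $C$ the function $\hat H=H_{z^*}+CR^2$ dominates a positive multiple of $R^2+\|z\|^2+\|z'\|^2+\|u\|^2$. The right side of (13) is then at most $C(\varphi+\chi)\hat H$. Since $\hat H(0)\le CR^2$, Gronwall's inequality and (6) give (14). ∎

**Theorem 3.1.** *Let $\theta=0$ and assume (4). Every trajectory of (2) converges to a point of $\Omega$, and*
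$$\int_{t_0}^\infty\Big(\|\dot z(t)\|+t^{\beta+1}\|A(z(t))\|\Big)\,dt\le CR.$$
*The constant $C$ is independent of $A$ and $t_0$.*

*Proof.* We apply Proposition 2.2 with $\rho=p$ and
$$w^2=\|z'\|^2+\|u\|^2+R^2\varphi^2.$$
By (6) and (14), the diameter of the trajectory and $\|w\|_{L^2}$ are at most $CR$.

Fix $\sigma$ and take $q=z(\sigma)$. For $s\le\sigma$,
$$b(s)\|A(q)\|=e^{-p(\sigma-s)}\|u(\sigma)-\varphi(\sigma)z(\sigma)\|\le Ch(s).$$
Monotonicity between $z(s)$ and $q$ now yields
$$\langle u,z-q\rangle\ge b\langle A(q),z-q\rangle-\varphi\|z\|D\ge-C(h+R\varphi)D. \tag{15}$$
Set
$$E=\frac2aH_q+C_2(h^2+R^2\varphi^2).$$
By (12) and (15), a large constant $C_2$ ensures $E\ge C^{-1}(D^2+w^2+h^2)$. Inequality (8) follows directly from the definition of $H_q$.

Using (13), (15), $h'=ph$ and $\varphi'\le p\varphi$, we find
$$\begin{aligned}E'+C^{-1}w^2&\le C(h+R\varphi)(D+h+R\varphi)+CR\chi w\\&\le C\big(h+R(\varphi+\chi)\big)\sqrt E.\end{aligned}$$
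This is (9) with $\psi=CR(\varphi+\chi)$. Hence $\int_0^\infty w\le CR$.

Since $\|z'\|+b\|A(z)\|\le Cw$, the stated estimate follows. The trajectory has finite length, so it converges. Its limit lies in $\Omega$ because $\liminf\|A(z)\|=0$. ∎

### 3.2 Case $\theta>0$: Bilinear Coupling with Extrapolation

Now $u$ contains the term $\theta bSz'$, so $u$ no longer controls $bA(z)$ and (15) is unavailable. We use instead the primal-dual gap
$$\Gamma(z,q)=F(z)-F(q)+\langle Sq,z\rangle.$$
For problem (1) and $q=(\bar x,\bar y)$, it equals $\mathcal L(x,\bar y)-\mathcal L(\bar x,y)$. Convexity and skew-symmetry give
$$\Gamma(z,q)=-\Gamma(q,z),\qquad\Gamma(z,q)\le\langle A(z),z-q\rangle,\qquad\Gamma(z,z^*)\ge0. \tag{16}$$
We assume
$$0<\gamma p<1,\qquad0<\theta p<1,\qquad a(1+\theta\kappa)>\kappa. \tag{17}$$
The last inequality follows from the first whenever $\theta(\alpha-1)\ge1$. Put $\mu=1/\theta-p>0$ and
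$$\Phi_q(s)=\theta b(s)\Gamma(z(s),q),\qquad W_q=\frac{\|v+a(z-q)\|^2}{2a\kappa}+\frac\lambda2\|v\|^2.$$

**Lemma 3.2.** *There is $\lambda>0$, depending only on $a,\kappa,\theta$, such that for every $q$,*
$$(W_q+\Phi_q)'+\mu\Phi_q+C^{-1}\big(\|z'\|^2+\|u\|^2\big)\le\varphi\|z\|\|z-q\|+C\varphi^2\|z\|^2. \tag{18}$$
*Moreover, (14) holds.*

*Proof.* By convexity and skew-symmetry,
$$\langle\nabla F(z)+S(z+\theta z'),\,z+\theta z'-q\rangle\ge\Gamma(z,q)+\theta\,\Gamma(z,q)'.$$
Multiplying by $b$ gives
$$\Phi_q'+\mu\Phi_q\le\langle u-\varphi z,\,z+\theta z'-q\rangle. \tag{19}$$
By (5), $(v+az)'=-\kappa u$ and $v'=-av+(a-\kappa)u$. With $m_1=\theta-1/a$ and $m_2=a-\kappa$, it follows that
$$W_q'+\langle u,z+\theta z'-q\rangle=-\theta\|u\|^2+(m_1+\lambda m_2)\langle u,v\rangle-a\lambda\|v\|^2.$$
This form is negative definite when $(m_1+\lambda m_2)^2/\lambda<4a\theta$. The infimum of the left side over $\lambda>0$ is $4\max\{m_1m_2,0\}$, and $m_1m_2<a\theta$ is exactly the last condition in (17). Fix a suitable $\lambda$. Add (19), and absorb $\theta\varphi\|z\|\|z'\|$ by Young's inequality. This proves (18).

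For $q=z^*$, (16) gives $\Phi_q\ge0$ and $\Phi_q(0)\le CR^2$. Also $W_q\ge C^{-1}(\|z-q\|^2+\|v\|^2)$. The right side of (18) is thus at most $C\varphi\,(W_q+\Phi_q+R^2)$, and Gronwall's inequality gives (14). ∎

To bound the gap against an arbitrary point, we introduce a fading memory of the motion:
$$w_0^2=\|z'\|^2+\|u\|^2+R^2\varphi^2,\qquad M(s)^2=e^{-\mu s}R^2+\int_0^se^{-\mu(s-r)}w_0(r)^2\,dr.$$
By (6) and (14), $\|w_0\|_{L^2}$, $\|M\|_{L^2}$ and $\sup M$ are at most $CR$.

**Lemma 3.3.** *For all $s\ge0$ and $q\in\mathbb R^N$,*
$$\Phi_q(s)\le CM(s)\big(\|z(s)-q\|+M(s)\big).$$

*Proof.* Fix $s$, and write $d=\|z(s)-q\|$ and $\ell(r)=\int_r^sw_0$. Then $\|z(r)-q\|\le d+\ell(r)$ for $r\le s$. Integrating (19), and using (16) at time $0$, gives
$$\Phi_q(s)\le Ce^{-\mu s}R\,(d+\ell(0))+C\int_0^se^{-\mu(s-r)}w_0\,(d+\ell+w_0)\,dr. \tag{20}$$
Since $\ell'=-w_0$, we have $(e^{\mu r}\ell^2)'\ge e^{\mu r}\big(\frac\mu2\ell^2-\frac2\mu w_0^2\big)$. As $\ell(s)=0$, integration yields
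$$e^{-\mu s}\ell(0)^2+\frac\mu2\int_0^se^{-\mu(s-r)}\ell(r)^2\,dr\le\frac2\mu M(s)^2.$$
The claim follows from (20), the Cauchy–Schwarz inequality and $e^{-\mu s/2}R\le M(s)$. ∎

**Theorem 3.2.** *Assume (17). Every trajectory of (2) converges to a point of $\Omega$, and*
$$\int_{t_0}^\infty\Big(\|\dot z(t)\|+t^{\beta+1}\|G(t)\|\Big)\,dt\le CR.$$
*The constant $C$ is independent of $F$, $S$ and $t_0$.*

*Proof.* We apply Proposition 2.2 with $w^2=w_0^2+M^2$ and $\rho=p/2$. Fix $\sigma$ and take $q=z(\sigma)$. By antisymmetry of the gap,
$$\Phi_q(s)=-e^{-p(\sigma-s)}\,\Phi_{z(s)}(\sigma).$$
Lemma 3.3, used once at time $\sigma$ and once at time $s$, therefore gives
$$-Ch(D+h)\le\Phi_q\le Cw(D+w)\quad\text{on }[0,\sigma]. \tag{21}$$
Set
$$E=\frac{2\kappa}a(W_q+\Phi_q)+\delta M^2+C_2(h^2+R^2\varphi^2).$$
For large $C_2$, (21) shows that $E\ge C^{-1}(D^2+h^2+R^2\varphi^2)$. Since $\frac{2\kappa}aW_q=D^2+O(wD+w^2)$, it also gives (8).

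We have $(M^2)'=w_0^2-\mu M^2$. Choose $\delta>0$ so small that the dissipation in (18) absorbs $2\delta(\|z'\|^2+\|u\|^2)$. Then (18), (14) and the lower bound in (21) give
$$E'+C^{-1}w^2\le C(h+R\varphi)(D+h+R\varphi)\le C(h+R\varphi)\sqrt E.$$
This is (9). Hence $\int_0^\infty w\le CR$, which proves the estimate and the existence of a limit $z_\infty$.

Since $M$ is bounded and $b\to\infty$, Lemma 3.3 gives $\Gamma(z_\infty,q)\le0$ for all $q$. Thus $z_\infty$ minimizes $\Gamma(\cdot,z_\infty)$, which means that $\nabla F(z_\infty)+Sz_\infty=0$. ∎

### 3.3 Particular Cases

**Case 1: the system of Zhang and Zhang.** In [18, Section 3.3, Case 1], one has $\beta\ge0$, $\alpha>2\beta+5$ and
$$\theta=\frac1{(a-p)(1-\gamma p)},\qquad0<\gamma\le\frac1p\Big(1-\frac p{a-p}\Big).$$
Here $\theta a>1$. If the upper bound on $\gamma$ is strict, as is required there for the integral estimate on the gap, then $\theta p<1$ and (17) holds. Theorem 3.2 then gives finite length under the same integrability assumption on $\epsilon$ that yields (3).

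**Case 2: Fast OGDA.** Take $\theta=0$, $\epsilon\equiv0$, $\beta=-1$ and $\gamma=2/\alpha$, and replace $A$ by $\frac\alpha2A$. Then (2) is (F-OGDA), and (4) is equivalent to $\alpha>2$. For every $\alpha>2$, both $\|\dot z\|$ and $\|A(z)\|$ are therefore integrable. Neither fact follows from the rates $o(1/t)$.

## 4 Sharpness of the Conditions

### 4.1 Monotone Operators along a Prescribed Curve

Let $e_1=(1,0)$. The injective planar curve
$$\xi(s)=\frac{(1,\sin s)}{1+s},\qquad s\ge0,$$
has infinite length, and $\xi,\xi',\xi''$ are all $O(1/(1+s))$. In this section, constants may depend on all fixed data.

**Lemma 4.1.** *Let $k>0$, and let $y:[0,\infty)\to\mathbb R^2$ be $C^1$ with $\|y\|+\|y'\|\le C/(1+s)$. For every sufficiently large $M$, there is a Lipschitz monotone $A_0:\mathbb R^2\to\mathbb R^2$ with $A_0(0)=0$ and*
$$A_0(\xi(s))=e^{-ks}\big(Me_1+y(s)\big)\qquad(s\ge0).$$

*Proof.* Define $A_0$ on the curve by this formula. For $s<\sigma$, let $\Delta$ denote the value at $s$ minus the value at $\sigma$. Put $\delta=\min\{1,\sigma-s\}$ and $\varrho=1/(1+s)$. Then
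$$\|\Delta\xi\|\le C\delta\varrho,\qquad\langle\Delta\xi,e_1\rangle\ge\tfrac12\delta\varrho^2,\qquad\|\Delta(e^{-k\,\cdot}y)\|\le Ce^{-ks}\delta\varrho,$$
and $e^{-ks}-e^{-k\sigma}$ is comparable to $e^{-ks}\delta$. Consequently,
$$\langle\Delta A_0,\Delta\xi\rangle\ge(M/C-C)\,e^{-ks}\delta^2\varrho^2,\qquad\|\Delta A_0\|^2\le C(M+1)^2e^{-2ks}\delta^2.$$
Take $M$ large. Since $e^{-ks}\le C\varrho^2$, there is $\ell>0$ such that $\langle\Delta A_0,\Delta\xi\rangle\ge\ell\|\Delta A_0\|^2$ for all $s<\sigma$. Letting $\sigma\to\infty$ extends this inequality to the origin, with $A_0(0)=0$.

Thus $I-2\ell A_0$ is nonexpansive on the closure of the curve. By Kirszbraun's theorem, it has a nonexpansive extension $U$ to $\mathbb R^2$. The operator $(I-U)/(2\ell)$ has the required properties. ∎

### 4.2 Necessary and Sufficient Conditions

Say that (2) with $\theta=0$ has *property (FL)* if all its trajectories have finite length for every Lipschitz monotone $A:\mathbb R^N\to\mathbb R^N$ with a zero.

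**Theorem 4.1.** *Let $N\ge2$, $\alpha>1$, $\beta>-2$ and $\gamma\ge0$.*

*(i) If $\epsilon\equiv0$, then (FL) holds if and only if (4) holds.*

*(ii) If (4) holds and $\epsilon(t)=\epsilon_0(t/t_0)^{-r}$ with $\epsilon_0,r>0$, then (FL) holds if and only if $r>\beta+2$.*

*Proof.* Sufficiency is Theorem 3.1. For necessity it is enough to work in $\mathbb R^2=\mathbb C$, since further coordinates can be left at rest.

**Case I: $\epsilon\equiv0$ and $\gamma=0$.** Take $A(z)=iz$, $z(0)=1$ and $z'(0)=0$, so that $z''+az'+it^pz=0$. Then $(|z|^2)''+a(|z|^2)'=2|z'|^2\ge0$, and hence $|z|\ge1$. The function $J=\operatorname{Im}(\bar zz')$ satisfies $J'+aJ=-t^p|z|^2$. It follows that $|z||z'|\ge|J|\to\infty$, which is incompatible with finite length.

**Case II: $\epsilon\equiv0$ and $c\ge a$.** With the same operator and initial data,
$$z''+az'+ib(z'+cz)=0. \tag{22}$$
The function $Q=\frac1{2c}|z'|^2+\langle z,z'\rangle+\frac a2|z|^2$ satisfies $Q'=(1-a/c)|z'|^2\ge0$ and $Q(0)=a/2$.

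Suppose the length is finite. Then $z\to z_\infty$ and $\liminf|z'|=0$, so $Q\uparrow\frac a2|z_\infty|^2$. Hence $|z_\infty|\ge1$ and $z'$ is bounded. Divide (22) by $b$, integrate over $[s,s+1]$, and integrate the term $z''/b$ by parts. Letting $s\to\infty$ gives $cz_\infty=0$, a contradiction.

For the remaining cases, let $\tilde u$ be the following solution of $\tilde u'+\kappa\tilde u=-(\xi''+a\xi')$:
$$\tilde u(s)=\begin{cases}-\int_0^se^{-\kappa(s-\sigma)}(\xi''+a\xi')(\sigma)\,d\sigma,&\kappa>0,\\ -(\xi'+a\xi)(s),&\kappa=0,\\ \int_s^\infty e^{-\kappa(s-\sigma)}(\xi''+a\xi')(\sigma)\,d\sigma,&\kappa<0.\end{cases}$$
In each case, $\|\tilde u\|+\|\tilde u'\|\le C/(1+s)$.

**Case III: $\epsilon\equiv0$ and $c\le p$.** Since $\kappa\le0$, Lemma 4.1 applies with $k=c$ and $y=e^{\kappa s}\tilde u/b(0)$. Take $A=A_0$ and $z=\xi$. Then $u=bA(z)=\tilde u+Mb(0)e^{-\kappa s}e_1$, so (5) holds. This trajectory has infinite length, which completes the proof of (i).

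**Case IV: the setting of (ii), with $r\le p$.** Apply Lemma 4.1 with $k=r$ and $y=e^{(r-p)s}\tilde u/b(0)-\epsilon_0\xi$. Put
$$A=A_0(\,\cdot+Me_1/\epsilon_0),\qquad z=\xi-Me_1/\epsilon_0.$$
Then $u=b(A(z)+\epsilon z)=\tilde u$. So $z$ solves (5) and has infinite length. ∎

**Remark 4.1.** The minimum-norm theorem of [18] requires $t^{\beta+2}\epsilon(t)\to\infty$. By (ii), power-law regularization of that strength destroys (FL). For the static Tikhonov path of a convex function, examples of infinite length are due to Torralba and to Bolte and Pauwels; see [4].

**Remark 4.2.** Finite dimension is essential. On $\ell^2$, take $\epsilon\equiv0$, $A=\operatorname{diag}(\nu_j)$ with $0<\nu_j\le1$, initial point $(1/j)_j$ and zero initial velocity. Under (4), each coordinate tends to $0$ by Theorem 3.1. It stays close to its initial value on any prescribed bounded interval if $\nu_j$ is small enough. The $\nu_j$ can therefore be chosen successively so that the coordinates travel distances at least $1/(2j)$ during disjoint time intervals. The resulting trajectory has infinite length.

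## 5 An Explicit Algorithm

Let $B:\mathbb R^N\rightrightarrows\mathbb R^N$ be maximally monotone, and let $V:\mathbb R^N\to\mathbb R^N$ be monotone and $L$-Lipschitz. Assume that $\Omega=(B+V)^{-1}(0)\ne\emptyset$. This includes (1) with nonsmooth $f$ and $g$, by taking $B=\partial F$ and $V=S$.

Fix $1<c<\alpha-1$ and $\tau>0$ with $\ell:=\tau L<1/2$. Starting from $z_1=z_0$ and $g_1=0$, define for $k\ge1$
$$\begin{cases}y_k=z_k+\dfrac k{k+\alpha}(z_k-z_{k-1})+\Big(1-\dfrac c{k+\alpha}\Big)g_k,\\[2mm] z_{k+1}=(I+\tau B)^{-1}\big(y_k-\tau V(y_k-g_k)\big),\\[1mm] g_{k+1}=y_k-z_{k+1}.\end{cases} \tag{23}$$
This is the fast reflected forward-backward scheme of Boţ, Nguyen and Zong [8]. It discretizes (2) with $\beta=-1$, $\gamma=1/c$ and $\theta=\epsilon=0$, and uses one resolvent and one evaluation of $V$ per step.

In this section, $R=\operatorname{dist}(z_0,\Omega)=\|z_0-z^*\|$ with $z^*\in\Omega$, and constants depend only on $N,\alpha,c,\ell$. Put $a=\alpha-1$, $\kappa=c-1$, $n_k=k+\alpha-c$, $d_k=z_k-z_{k-1}$ and
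$$e_{k+1}=\tau\big(V(y_k-g_k)-V(z_{k+1})\big),\qquad r_{k+1}=g_{k+1}-e_{k+1}.$$
Then
$$r_{k+1}\in\tau(B+V)(z_{k+1}),\qquad\|e_{k+1}\|\le\ell\|g_{k+1}-g_k\|. \tag{24}$$
With $v_k=kd_k+n_kg_k$, the recursion gives
$$v_k=(k+\alpha)(d_{k+1}+g_{k+1}),\qquad v_{k+1}-v_k=-ad_{k+1}-\kappa g_{k+1}. \tag{25}$$
Choose $\lambda_1,\lambda_2$ as in Section 3.1. For $k\ge2$, define
$$Y_k=kd_k+n_ke_k,\qquad T_k=\|Y_k\|^2+n_k^2\|e_k\|^2,\qquad w_k=k\big(\|d_k\|+\|r_k\|+\|e_k\|\big),$$
$$H_k(q)=\frac{\lambda_1}2T_k+\frac{\lambda_2}2\|v_k\|^2+\langle z_k-q,v_k\rangle+\frac a2\|z_k-q\|^2.$$

**Lemma 5.1.** *There is $k_0\ge2$, depending only on $\alpha,c,\ell$, such that for all $k\ge k_0$ and all $q$,*
$$H_k(q)\ge C^{-1}\big(\|z_k-q\|^2+w_k^2\big)+n_k\langle r_k,z_k-q\rangle, \tag{26}$$
$$H_{k+1}(q)-H_k(q)+\frac{w_{k+1}^2}{C(k+1)}\le-\kappa\langle r_{k+1},z_{k+1}-q\rangle+\frac C{k^2}\|z_{k+1}-q\|^2. \tag{27}$$

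*Proof.* Since $v_k=Y_k+n_kr_k$ and $a\lambda_1>1$, inequality (26) follows in the same way as (12).

Write $d=d_{k+1}$, $g=g_{k+1}$, $\delta=g_{k+1}-g_k$ and
$$\mathcal D=k\|d\|^2+k\|g\|^2+k^2\|\delta\|^2.$$
By (25), $Y_k=(k+\alpha)d+cg+n_k(\delta+e_k)$. Monotonicity gives $\langle d,r_{k+1}-r_k\rangle\ge0$, that is, $\langle d,\delta+e_k\rangle\ge\langle d,e_{k+1}\rangle$. Expanding $\|Y_k\|^2$ and using $\|x+y\|^2+\|y\|^2\ge\frac12\|x\|^2$, we obtain
$$T_k\ge(k+\alpha)^2\|d\|^2+2c(k+\alpha)\langle d,g\rangle+2(k+\alpha)n_k\langle d,e_{k+1}\rangle+\tfrac12\|cg+n_k\delta\|^2.$$
On the other hand,
$$T_{k+1}=(k+1)^2\|d\|^2+2(k+1)n_{k+1}\langle d,e_{k+1}\rangle+2n_{k+1}^2\|e_{k+1}\|^2.$$
The two coefficients of $\langle d,e_{k+1}\rangle$ differ by $O(k)$. Each of $\|d\|^2$, $\|g\|^2$, $k\|\delta\|^2$ and $k\|\delta\|(\|d\|+\|g\|)$ is $O(k^{-1/2}\mathcal D)$. Hence, by (24),
$$\tfrac12(T_{k+1}-T_k)\le-ak\|d\|^2-ck\langle d,g\rangle-\big(\tfrac14-\ell^2\big)k^2\|\delta\|^2+O(k^{-1/2}\mathcal D).$$
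By (25),
$$\tfrac12\big(\|v_{k+1}\|^2-\|v_k\|^2\big)=-k\big(a\|d\|^2+(a+\kappa)\langle d,g\rangle+\kappa\|g\|^2\big)+O(\mathcal D/k).$$
The last two terms of $H_k(q)$ have increment
$$-\kappa\langle g,z_{k+1}-q\rangle+\langle d,v_k\rangle-\tfrac a2\|d\|^2=-\kappa\langle g,z_{k+1}-q\rangle+k\|d\|^2+k\langle d,g\rangle+O(\mathcal D/k).$$
In the weighted sum, the terms $k\langle d,g\rangle$ cancel by (11). For large $k$, this gives
$$H_{k+1}(q)-H_k(q)+C^{-1}\mathcal D\le-\kappa\langle r_{k+1}+e_{k+1},z_{k+1}-q\rangle.$$
By (24) and Young's inequality, the term containing $e_{k+1}$ is at most half of the dissipation plus $Ck^{-2}\|z_{k+1}-q\|^2$. Finally, $w_{k+1}^2/(k+1)\le C\mathcal D$. This proves (27). ∎

**Theorem 5.1.** *The sequence $(z_k)$ generated by (23) converges to a point of $\Omega$, and*
$$\sum_{k\ge2}\Big(\|z_k-z_{k-1}\|+\|g_k\|+\tau\operatorname{dist}\big(0,(B+V)(z_k)\big)\Big)\le C\operatorname{dist}(z_0,\Omega),$$
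*where $C$ depends only on $N,\alpha,c$ and $\tau L$.*

*Proof.* We have $z^*=(I+\tau B)^{-1}(z^*-\tau V(z^*))$, and the resolvent is nonexpansive. Induction in (23) therefore gives $\|z_k-z^*\|+\|g_k\|\le C^kR$. This bounds any fixed number of initial terms by $CR$.

For $q=z^*$, (26) and (27) give
$$(1-Ck^{-2})H_{k+1}(z^*)+\frac{w_{k+1}^2}{C(k+1)}\le H_k(z^*).$$
Enlarge $k_0$ so that $Ck_0^{-2}\le1/2$. Since $\sum k^{-2}<\infty$,
$$\sup_k\|z_k-z^*\|^2+\sum_{k\ge k_0}\frac{w_k^2}k\le CR^2. \tag{28}$$

Fix $j\ge k_0$. For $k_0\le k\le j$, put $D_k=\|z_k-z_j\|$ and $h_k=kw_j/j$. Monotonicity gives
$$\langle r_k,z_k-z_j\rangle\ge-\|r_j\|D_k\ge-h_kD_k/k.$$
Set $E_k=\frac2aH_k(z_j)+C_2h_k^2$. For large $C_2$, (26) gives $E_k\ge C^{-1}(D_k^2+h_k^2)$. As in (10), $|\sqrt{E_k}-D_k|\le C(w_k+h_k)$. By (27) and (28), for $k<j$,
$$E_{k+1}-E_k+\frac{w_{k+1}^2}{C(k+1)}\le C\Big(\frac{w_j}j+\frac R{k^2}\Big)\sqrt{E_{k+1}}.$$
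For $k_0\le i\le k$, let $Q_k=\big(E_k+C^{-1}\sum_{i<l\le k}w_l^2/l\big)^{1/2}$. The last inequality implies $Q_{k+1}-Q_k\le C(w_j/j+R/k^2)$. Summing, we obtain for $k_0\le i\le k\le j$
$$\Big(D_k^2+C^{-1}\sum_{i<l\le k}\frac{w_l^2}l\Big)^{1/2}\le D_i+C\Big(w_i+w_k+\frac kjw_j\Big)+CR\Big(\frac1i-\frac1k\Big). \tag{29}$$

Now put $k(s)=\lfloor k_0e^s\rfloor$, and define
$$z(s)=z_{k(s)},\qquad w(s)=w_{k(s)},\qquad\omega(s)=-CR/k(s).$$
The index $l$ occupies an interval of length $\log(1+1/l)\in[\frac1{2l},\frac1l]$. For $r\le s\le\sigma$, we thus have
$$\int_r^sw^2\le w(r)^2+\sum_{k(r)<l\le k(s)}\frac{w_l^2}l,\qquad\frac{k(s)}{k(\sigma)}\le2e^{-(\sigma-s)}.$$
So (29) implies (7) with $\rho=1$. By (28) and Proposition 2.1, $\sum_{k\ge k_0}w_k/k\le CR$.

In view of (24), this proves the estimate. In particular, $(z_k)$ converges and $r_k\to0$. The graph of $B+V$ is closed, so the limit lies in $\Omega$. ∎

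**Example 5.1 (Nonexpansive maps).** Let $U:\mathbb R^N\to\mathbb R^N$ be nonexpansive with a fixed point. By Minty's theorem, $J=(I+U)/2$ is the resolvent of a maximally monotone operator. With $V=0$, scheme (23) becomes, for $k\ge3$,
$$y_k=y_{k-1}+\frac c{k+\alpha}(Jy_{k-1}-y_{k-1})+\frac k{k+\alpha}(Jy_{k-1}-Jy_{k-2}).$$
This is a fast Krasnosel'skiĭ–Mann iteration of the type introduced in [7]. Since $y_k=z_{k+1}+g_{k+1}$ and $y_k-Uy_k=2g_{k+1}$, Theorem 5.1 gives
$$\sum_{k\ge1}\big(\|y_{k+1}-y_k\|+\|y_k-Uy_k\|\big)\le C(N,\alpha,c)\operatorname{dist}(z_0,\operatorname{Fix}U).$$

**Example 5.2 (The proximal point algorithm).** Finite dimension alone does not give such a result. Let $\varrho_j=10^{-2^j}$ for $j\ge0$. Define absolutely continuous functions $m,\omega$ on $[0,\infty)$, vanishing at $0$, by
$$m'=3\varrho_j\ \text{ on }[\varrho_j^2,3\varrho_j^2],\qquad\omega'=1/\varrho_j\ \text{ on }[2\varrho_j^2,3\varrho_j^2],$$
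with derivative zero elsewhere. On $\mathbb C$, put $A(0)=0$ and $A(z)=(m(r)/r+i\omega(r))z$, where $r=|z|$.

The operator $A$ is Lipschitz. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}m'&r\omega'/2\\ r\omega'/2&m/r\end{pmatrix}.$$
Where $\omega'\ne0$, we have $4mm'\ge36\varrho_j^4\ge r^3\omega'^2$. The matrix is therefore positive semidefinite a.e., and $A$ is monotone.

Let $z_k=z_{k+1}+A(z_{k+1})$ with $z_0=1$. Since $m>0$ on $(0,\infty)$, we have $|z_k|\downarrow0$. On the annulus $\varrho_j/2\le r\le\varrho_j$, one has $\varrho_j\le\omega\le2\varrho_j$ and $m/r\le14\varrho_j^2$. A step ending in this annulus thus satisfies
$$|z_k|-|z_{k+1}|\le16\varrho_j^2|z_{k+1}|\le16\varrho_j|z_k-z_{k+1}|.$$
Also, $|z_k|$ is an increasing function of $|z_{k+1}|$, so $|z_{k+1}|<\varrho_j/2$ implies $|z_k|\le0.58\varrho_j$. The steps ending in the annulus therefore reduce the radius by at least $0.42\varrho_j$, and their total length exceeds $1/40$.

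The annuli are disjoint, so the proximal sequence has infinite length. On the same operator, (23) has finite length by Theorem 5.1.

## 6 Conclusion

In finite dimension, the oscillation control attributed to Hessian-driven damping can be stated as a bound on length.

(i) Without extrapolation or regularization, all trajectories have finite length for all Lipschitz monotone operators with a zero exactly when $1/(\alpha-1)<\gamma<1/(\beta+2)$, provided $N\ge2$.

(ii) In that range, a power-law Tikhonov term preserves the property exactly when $\int^\infty t^{\beta+1}\epsilon(t)\,dt<\infty$.

(iii) The bound also holds for the extrapolated bilinear system under (17), and for the explicit algorithm (23).

Our constants are of order $\exp(O(N\log N))$, and we do not claim that this growth is optimal. We have not shown that (17) is necessary; in particular, the boundary case $\theta(\beta+2)=1$ is not covered.

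## Appendix: Existence and Uniqueness of Trajectories

Let $\gamma>0$. Since $S$ is skew-symmetric, $I+\theta bS$ is invertible, and (5) is equivalent to
$$z'=(I+\theta bS)^{-1}\big(v-bA(z)-\varphi z\big),\qquad v'=(\kappa-a)z'-\kappa v.$$
The right side is locally Lipschitz in $(s,z,v)$. Each initial condition therefore determines a unique maximal $C^1$ solution. The functions $z'$ and $u$ are locally Lipschitz, so (2) holds almost everywhere; it holds everywhere if $A$ is $C^1$.

Under the assumptions of Section 3, the proof of (14) is valid on the maximal interval. It bounds $(z,v)$, so the solution is global. In Theorem 4.1, the operator is globally Lipschitz, so solutions are global for all parameters, including $\gamma=0$.

## References

1. Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl. 81, 747–779 (2002)
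2. Attouch, H., Peypouquet, J., Redont, P.: Fast convex optimization via inertial dynamics with Hessian driven damping. J. Differ. Equ. 261, 5734–5783 (2016)
3. Böhm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201
4. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999
5. Boţ, R. I., Chenchene, E., Hulett, D. A.: Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366
6. Boţ, R. I., Csetnek, E. R., Nguyen, D.-K.: Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. Found. Comput. Math. 25 (2025)
7. Boţ, R. I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. 61 (2023)
8. Boţ, R. I., Nguyen, D.-K., Zong, C.: Fast reflected forward-backward algorithm: achieving fast convergence rates for convex optimization with linear cone constraints. Preprint (2024)
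9. Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
10. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. 25, 1211–1239 (2015)
11. Daniilidis, A., Deville, R., Durand-Cartagena, E.: Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637
12. He, X., Fang, Y.-P.: Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724
13. He, X., Hu, R., Fang, Y.-P.: A second-order primal-dual dynamical system for a convex-concave bilinear saddle point problem. Appl. Math. Optim. 89, 30 (2024)
14. Li, H.-L., Xiao, Y.-B.: Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133
15. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata 38, 211–227 (1991)
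16. Ryu, E. K.: Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651
17. Wang, Z., Peypouquet, J.: Inertial primal dual dynamics with Hessian-driven damping for saddle point problems. arXiv:2607.26235
18. Zhang, B., Zhang, X.: Convergence analysis of Hessian-damped Tikhonov regularized dynamics with oscillation control for convex-concave bilinear saddle point problems. arXiv:2605.12223
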